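\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Gradual Distillation Is Nearly Minimax under Every Covariate Shift:\\ On the Importance of Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In linear regression under covariate shift, the minimax risk is attained by a preconditioner computed from the source and target covariance matrices. Stochastic gradient descent (SGD) is known to match it only for special targets. This paper asks (i) whether ordinary gradient training can be optimal for \emph{every} target, and (ii) how it must use the unlabeled data to be so. For (i), we train by SGD on the labeled source sample and then distill $O(\log n)$ times, on mixtures of source and target inputs in which the weight of the source is halved at each stage. We prove that this procedure is minimax over the unit ball up to one logarithmic factor, for every pair of covariance matrices. It stores $O(d)$ numbers and needs no commutativity, eigenvalue decay or density ratio bound. For (ii), we show that mixing is essential. On problems with minimax risk $O(\eps)$, any method that accesses the target through a bounded number of distillations on target inputs alone has worst-case risk $\Omega(\eps^{2/3})$, and this is sharp. To match logarithmically many mixed stages, such a method needs polynomially many rounds, even with unlimited computation on the source.
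\end{abstract}

\section{Introduction}

Models are often trained on one input distribution and used on another. For high-dimensional linear regression, the statistical limit of this problem is well understood. Given the source covariance $S$, the target covariance $T$ and an ellipsoidal constraint on the parameter, a linear estimator is minimax up to constants \citep{JN18,PWX24,LZCF25}. In the formulation of \citet{LZCF25}, this estimator applies a $d\times d$ preconditioner obtained from a convex program in $S$ and $T$.

Large models are not trained this way. \citet{LZCF25} therefore ask for which targets SGD and its variants are optimal. They give sufficient conditions under power-law spectra, and leave for future work the design of cheaper methods with the guarantee of their preconditioner. We take up the strongest form of their question:
\begin{center}
\textit{Can ordinary gradient training, which never forms a matrix, be optimal for every target?}
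\end{center}

We show that it can, up to one logarithm. A teacher is trained by one pass of averaged SGD on the labeled source sample. A student is then trained by SGD with weight decay to reproduce the teacher's predictions on unlabeled inputs, drawn from a \emph{mixture} of the two domains. The student becomes the next teacher, the odds of drawing a source input are halved, and the step is repeated. After $O(\log n)$ stages the target risk is $O(\log n)$ times the minimax risk of the given pair $(S,T)$, whatever that pair is (Theorem~\ref{thm:sgd}). The same guarantee holds for a chain of ridge regressions on an arbitrary fixed design (Theorem~\ref{thm:ridge}).

The difficulty is that the stages do not commute, so the output cannot be analyzed one eigendirection at a time. Our proof measures each stage between the norms of two consecutive mixtures. In these norms, the $i$-th singular value of every stage is bounded in terms of the same generalized eigenvalue of $(S,T)$. The bounds telescope, and Horn's inequality then shows that the variance of the whole chain is of minimax order.

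The more common practice is to pseudo-label the target inputs only, possibly returning to the source between rounds. This raises the second question:
\begin{center}
\textit{Is mixing necessary, or is it enough to train on the two domains in turn?}
\end{center}

It is necessary. Normalize both covariances to have trace at most one, and consider problems with minimax risk $O(\eps)$. One round of distillation on the target guarantees risk $O(\eps^{2/3})$, and every method with $k$ rounds has worst-case risk $\Omega(\eps^{2/3}/k^2)$ (Theorem~\ref{thm:unmixed}). The lower bound allows adaptive, randomized and nonlinear methods that know $S$ exactly. Mixing therefore reduces the number of stages from a power of $1/\eps$ to its logarithm.

\section{Related Work}

\textbf{Covariate Shift.}
\citet{LHL21} study minimax linear estimators under shift. \citet{JN18} prove near-optimality of linear estimators for Gaussian observations, \citet{PWX24} characterize the minimax risk under elliptical constraints for random designs, and \citet{LZCF25} derive matching bounds by a duality argument. These estimators are defined by optimization over matrices. We use their minimax theory as our benchmark and claim no novelty for it. \citet{MPW23} show that kernel ridge regression is optimal in the worst case over shifts with bounded likelihood ratio. Our guarantee holds for each pair $(S,T)$ separately.

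\noindent\textbf{Stochastic Gradient Methods in Linear Regression.}
Our analysis of the teacher follows the standard treatment of averaged SGD \citep{BM13,Zou21}. \citet{Wu22} bound the target risk of pretraining and finetuning by SGD. \citet{LZCF25} prove near-optimality of SGD and accelerated SGD for structured target classes. \citet{WF26} study low-rank preconditioning for rough regression functions, without a shift.

\noindent\textbf{Distillation and Gradual Self-Training.}
Self-training through intermediate domains was analyzed for classification by \citet{KML20} and \citet{WLZ22}, assuming that consecutive domains are close. Intermediate domains with a decreasing share of source data were proposed by \citet{ZDJZ21}. The algorithmic idea is thus an existing one; our contribution is the schedule and the optimality theorem. \citet{MFB20} show that repeated self-distillation on fixed data strengthens regularization, and \citet{DPR26} analyze distillation on fresh unlabeled inputs. \citet{Wang23} and \citet{WW26} use pseudo-labels to select among models fitted on the source. \citet{YW26a} obtain minimax rates for a student--teacher scheme under polynomial eigenvalue decay, and \citet{YW26b} modify the source loss using target inputs. To our knowledge, no distillation method was previously shown to be nearly minimax for all pairs $(S,T)$.

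\noindent\textbf{Query Lower Bounds.}
Our lower bound hides the instance by a random rotation, as in \citet{WS16}. The passage from adaptive queries to a block Krylov space is in the spirit of \citet{Chewi23}, and Chebyshev nodes with multiplicity were used for this purpose by \citet{BN23}. We prove the version that we need.

\section{Problem Formulation and Minimax Lower Bound}

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_A^2=v^\top Av$. The singular values of $A$ are $s_1(A)\ge s_2(A)\ge\cdots$. For symmetric $A$, the matrix $[A]_+$ is obtained by replacing its negative eigenvalues by zero.

\subsection{Problem Setup}

\subsubsection{Linear Regression under Covariate Shifts}

We observe $n$ independent pairs $(x_i,y_i)\in\R^d\times\R$ with $x_i\sim P$ and $y_i=x_i^\top w^*+\xi_i$. The target inputs have law $Q$. Let $S=\E_Pxx^\top\succ0$ and $T=\E_Qxx^\top$. The loss of an estimator $\hat w$ is its excess target risk $\|\hat w-w^*\|_T^2$. As in \citet{LZCF25}, labels are the scarce resource, and unlabeled inputs from both domains are available.

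We assume $\|w^*\|\le1$ throughout. A general constraint $\|w^*\|_M\le1$ reduces to this one by using the features $M^{-1/2}x$, and all our statements then apply to these features.

\subsubsection{Assumptions}

The following conditions are needed only for the SGD implementation.

\begin{assumption}[Source Moments and Noise]\label{asp:source}
There are $\psi\ge1$ and $\sigma>0$ such that $\E[\xi x]=0$, $\E[\xi^2xx^\top]\preceq\sigma^2S$, and $\E_P[xx^\top Axx^\top]\preceq\psi\tr(SA)S$ for all $A\succeq0$.
\end{assumption}

\begin{assumption}[Scale of the Inputs]\label{asp:scale}
There is $\kappa>0$ such that $\psi\tr S\le\kappa$ and $\E_Q\|x\|^4\le\kappa^2$.
\end{assumption}

\begin{remark}
Assumption~\ref{asp:source} is the one used by \citet{LZCF25}, and Gaussian inputs satisfy it with $\psi=3$. Neither assumption relates $Q$ to $P$. The ratio $\kappa/\sigma^2$ is regarded as a constant in informal statements and is displayed in the theorems.
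\end{remark}

\subsection{Minimax Lower Bound}

Let $R^*$ be the minimax risk over $\|w^*\|\le1$ when $P=\mathcal N(0,S)$, the noise is independent $\mathcal N(0,\sigma^2)$, and the estimator knows $S$ and $T$. Let $B=nS/\sigma^2$ be the Fisher information, and define
\begin{equation}\label{eq:tau}
V(\tau)=\tr\big[B^{-1/2}(T-\tau I)B^{-1/2}\big]_+,\qquad
\tau^*=\tau^*(B,T)=\min\{\tau\ge0:V(\tau)\le\tau\}.
\end{equation}
The function $V$ is continuous and nonincreasing. Hence $V(\tau^*)=\tau^*\le\|T\|$, and $V(\tau)\le\tau$ for all $\tau\ge\tau^*$. Evaluating the known minimax bounds gives the following.

\begin{proposition}[Minimax Risk]\label{prop:minimax}
We have $\tau^*/11\le R^*\le(3+6\|S\|/\sigma^2)\,\tau^*$.
\end{proposition}

\section{Optimality of Gradual Distillation}

\subsection{Upper Bound}

Consider a student that fits the predictions of a teacher $v$ on inputs with second moment $H$, using weight decay $\rho$. It minimizes $\|w-v\|_H^2+\rho\|w\|^2$ and returns $g(H)v$, where $g(h)=h/(h+\rho)$. To cover students that stop before convergence, we allow any filter with
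\begin{equation}\label{eq:filter}
0\le g(h)\le\frac{h}{h+\rho}\qquad\text{and}\qquad h\,(1-g(h))\le2\rho
\end{equation}
on the spectrum of $H$. Given a level $\tau>0$ and a ratio $r\ge2$, \emph{gradual distillation} is the recursion
\begin{equation}\label{eq:chain}
w_j=g_j(H_j)\,w_{j-1},\qquad H_j=T+\mu_jB,\qquad\mu_j=\tau r^{1-j},\qquad j=1,\dots,J,
\end{equation}
where each $g_j$ is deterministic and satisfies \eqref{eq:filter} with $\rho=r\tau/2$. Up to a scalar, $H_j$ is the second moment of a mixture of $Q$ and $P$. The initial model $w_0$ only has to behave like lightly regularized ridge regression on the source.

\begin{definition}\label{def:teacher}
A random vector $w_0$ is a \emph{$\Lambda$-teacher} if
\[
\|\E w_0\|\le1,\qquad\|\E w_0-w^*\|_{I+B}^2\le\Lambda,\qquad\cov(w_0)\preceq\Lambda\,B(I+B)^{-2}.
\]
\end{definition}

\begin{theorem}[Upper Bound]\label{thm:main}
Let $B\succ0$ and $T\succeq0$ be arbitrary, and let $D=\tr B(I+B)^{-1}$. Suppose that $\tau>0$, $\tau\ge\tau^*$, $r\ge2$ and $r^J\ge1+D$. If $w_0$ is a $\Lambda$-teacher, then the output of \eqref{eq:chain} satisfies
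\[
\E\|w_J-w^*\|_T^2\le(5\Lambda+2rJ)\,\tau\qquad\text{and}\qquad\E\|w_J-w^*\|^2\le4+\Lambda.
\]
\end{theorem}

With $r=2$ and $\tau=\tau^*$, the risk is $O(\Lambda+\log(2+D))\,R^*$. With a fixed number $J$ of stages, it is $O(\Lambda+J(1+D)^{1/J})\,R^*$.

\begin{remark}
The teacher has small bias on the target, but it may carry noise in very many directions. Stage $j$ erases the directions on which $H_j$ is at most about $\tau$. These matter little to the target, and the source also has little information on them. The second property is what the mixture provides. A student trained on the target alone preserves the teacher's target predictions wherever $T$ is large, including the noise that poorly measured coordinates contribute to them.
\end{remark}

\subsection{Optimality of SGD for Every Target}

Algorithm~\ref{alg} implements the teacher and all students by SGD. It uses each label once and stores $O(d)$ numbers.

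\begin{algorithm}[t]
\caption{SGD with gradual distillation}\label{alg}
\begin{algorithmic}
\Require Labeled sample $\{(x_i,y_i)\}_{i=1}^n$, level $\tau$, stages $J$, steps per stage $m$, step sizes $\eta,\gamma$
\State $u_0\gets0$
\For{$t=1,\dots,n$}
\State $u_t\gets u_{t-1}-\eta\,(x_t^\top u_{t-1}-y_t)\,x_t$
\EndFor
\State $\hat w_0\gets\frac1n\sum_{t=1}^nu_t$
\For{$j=1,\dots,J$}
\State $a_j\gets2^{1-j}\tau n/\sigma^2$,\quad $\lambda_j\gets\tau/(1+a_j)$,\quad $u\gets0$
\For{$t=1,\dots,m$}
\State Draw a fresh unlabeled input $x\sim(Q+a_jP)/(1+a_j)$
\State $u\gets u-\gamma\,\big[(x^\top u-x^\top\hat w_{j-1})\,x+\lambda_ju\big]$
\EndFor
\State $\hat w_j\gets u$
\EndFor
\Ensure $\hat w_J$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Optimality of SGD]\label{thm:sgd}
Suppose Assumptions~\ref{asp:source} and~\ref{asp:scale} hold. Let $\tau>0$ satisfy $\tau^*\le\tau\le\kappa$, and put $\Lambda=16(1+\kappa/\sigma^2)$ and $N=\kappa/\tau+\kappa n/\sigma^2$. Run Algorithm~\ref{alg} with
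\[
\eta=\frac1{\sigma^2+4\kappa},\qquad J=\Big\lceil\log_2\Big(1+\frac{\kappa n}{\sigma^2}\Big)\Big\rceil,\qquad m\ge2\Lambda JN^4,\qquad\gamma=\frac N{\kappa m}.
\]
Then $\E\|\hat w_J-w^*\|_T^2\le(5\Lambda+4J+1)\,\tau$. In particular, for every $S$ and every $T\neq0$, the choice $\tau=\tau^*$ gives
\[
\sup_{\|w^*\|\le1}\E\|\hat w_J-w^*\|_T^2\le C\Big(1+\frac\kappa{\sigma^2}+\log n\Big)R^*
\]
with a universal constant $C$.
\end{theorem}

Apart from the scale $\kappa$, the tuning depends on $S$ and $T$ only through the scalar $\tau$. The number $m$ of unlabeled steps does not depend on the dimension, and we have not optimized it.

\subsection{Optimality of Ridge Regression for Every Design}

If the students are solved exactly, they can reuse the labeled source inputs, and no assumption on those inputs is needed. Fix $x_1,\dots,x_n$, and let the noise vector have mean zero and covariance at most $\sigma^2I$. Put $B_X=\sum_ix_ix_i^\top/\sigma^2$ and $\tau_X^*=\sup_{\delta>0}\tau^*(B_X+\delta I,T)$. Let $R_X^*$ be the minimax risk for this design under $\mathcal N(0,\sigma^2I)$ noise. For $j=1,\dots,J=\lceil\log_2(n+1)\rceil$, define
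\begin{equation}\label{eq:ridge}
\begin{aligned}
w_0&=\arg\min_w\ \sum_i(x_i^\top w-y_i)^2+\sigma^2\|w\|^2,\\
w_j&=\arg\min_w\ \|w-w_{j-1}\|_T^2+\frac{2^{1-j}\tau}{\sigma^2}\sum_i\big(x_i^\top w-x_i^\top w_{j-1}\big)^2+\tau\|w\|^2.
\end{aligned}
\end{equation}

\begin{theorem}[Optimality of Ridge Regression]\label{thm:ridge}
We have $\tau_X^*\le11R_X^*$. For every $\tau>0$ with $\tau\ge\tau_X^*$, the following hold.
\begin{enumerate}
\item The estimator \eqref{eq:ridge} satisfies $\E\|w_J-w^*\|_T^2\le(5+4J)\,\tau$.
\item Let $\hat T\succeq0$ be a fixed matrix with $\frac12(T+\tau I)\preceq\hat T+\tau I\preceq2(T+\tau I)$. If \eqref{eq:ridge} is run with $(\hat T,3\tau)$ in place of $(T,\tau)$, then $\E\|w_J-w^*\|_T^2\le(35+24J)\,\tau$.
\end{enumerate}
\end{theorem}

\begin{remark}[Unlabeled sample size]
Suppose $\|x\|^2\le\kappa$ under $Q$ and $\tau\le\kappa$. By the matrix Bernstein inequality with intrinsic dimension \citep[Chapter~7]{Tropp15}, the empirical second moment of $O((\kappa/\tau)\log(2\kappa/(\tau\delta)))$ target inputs satisfies the condition in part~2 with probability $1-\delta$. The method then consists of $J+1$ weighted ridge regressions on finite data, and it can be run with kernels.
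\end{remark}

\section{Limits of Unmixed Distillation}

We now consider methods that train on one domain at a time. Distilling a teacher $v$ on the target population, by ridge regression or by gradient descent with any step sizes and momentum, returns $g(T)v$ for some function $g$. We allow every $g$, and we make all work on the source free.

\begin{definition}\label{def:unmixed}
A \emph{$k$-round unmixed method} is given $S$, $\sigma$, the labeled sample and internal randomness. In round $\ell=1,\dots,k$, it chooses a vector $v_\ell$ and a function $g_\ell$ and receives $g_\ell(T)v_\ell$. It then outputs $\hat w$. Each choice, and the output, may be any measurable function of what the method has seen.
\end{definition}

Consider the Gaussian model with $\sigma=1$. Let $\mathcal C_n(\eps)$ be the class of pairs $(S,T)$, in any dimension, with $\tr S\le1$, $\tr T\le1$ and $\tau^*\le\eps$. By Proposition~\ref{prop:minimax}, $R^*\le9\eps$ on this class. Define
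\[
\mathcal R_k(n,\eps)=\inf_{\hat w}\ \sup_{(S,T)\in\mathcal C_n(\eps)}\ \sup_{\|w^*\|\le1}\E\|\hat w-w^*\|_T^2,
\]
where the infimum is over $k$-round unmixed methods.

\begin{theorem}[Unmixed Distillation]\label{thm:unmixed}
There is a universal constant $c>0$ such that, whenever $1\le k\le c\,\eps^{-1/6}$ and $n\ge\eps^{-2}$,
\[
\frac{c\,\eps^{2/3}}{k^2}\le\mathcal R_k(n,\eps)\le\mathcal R_1(n,\eps)\le18\,\eps^{2/3}.
\]
\end{theorem}

Thus $2/3$ is the exact exponent for every bounded number of rounds. To compare with mixing, take $n=\lceil\eps^{-2}\rceil$. Gradual distillation has risk $O(\eps\log(1/\eps))$ on $\mathcal C_n(\eps)$ after $O(\log(1/\eps))$ stages. An unmixed method needs $\Omega(\eps^{-1/6}/\sqrt{\log(1/\eps)})$ rounds to do as well. By Theorem~\ref{thm:main}, seven mixed stages already give risk $O(\eps^{5/7})$, which no bounded number of unmixed rounds can match.

\begin{remark}[Stochastic students]
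The lower bound also applies to pipelines of SGD runs with preset hyperparameters, in which each run uses fresh unlabeled inputs from a single domain, and teachers and initial points are fixed linear combinations of earlier models. The conditional mean of the output given the labeled sample is an unmixed method with at most two rounds per target run. By Jensen's inequality, its risk is at most that of the pipeline.
\end{remark}

\section{Conclusion}

For every source and target covariance, the minimax preconditioner can be replaced by logarithmically many runs of SGD on mixtures of the two domains, at the cost of one logarithmic factor in the risk. Training on the domains separately requires polynomially many runs. We do not know whether the logarithmic factor can be removed, and we do not claim that the power of $k$ in Theorem~\ref{thm:unmixed} is sharp. Our method also trains in the norm that defines the constraint on $w^*$. Adapting to an unknown ellipsoid remains open.

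\appendix

\section{Proof of Proposition~\ref{prop:minimax}}

\begin{lemma}\label{lem:Z}
For $\tau\ge0$, we have $V(\tau)=\min\{\tr(ZB^{-1}):Z\succeq0,\ T\preceq\tau I+Z\}$. Moreover, $T\preceq\tau^*(I+B)$.
\end{lemma}

\begin{proof}
Let $Y=B^{-1/2}(T-\tau I)B^{-1/2}$. For feasible $Z$, the matrix $B^{-1/2}ZB^{-1/2}$ dominates both $Y$ and $0$. By monotonicity of eigenvalues, its trace is at least $\tr[Y]_+$. Equality holds for $Z=B^{1/2}[Y]_+B^{1/2}$. At $\tau=\tau^*$ we have $Y\preceq V(\tau^*)I=\tau^*I$, which is the second claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
We may assume $T\ne0$, so that $\tau^*>0$. Theorem~1 of \citet{LZCF25}, whose proof applies the van Trees inequality to the Gaussian model, gives
\begin{equation}\label{eq:vt}
R^*\ge\sup\big\{\tr\big(T(F^{-1}+B)^{-1}\big):F\succ0,\ \tr F\le\pi^{-2}\big\}.
\end{equation}
By continuity, singular $F$ may be used, with $(F^{-1}+B)^{-1}$ read as $F(I+BF)^{-1}$.

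Let $\Pi$ project onto the positive eigenspace of $B^{-1/2}(T-\tau^*I)B^{-1/2}$, and put $W=B^{-1/2}\Pi B^{-1/2}$. The identity $V(\tau^*)=\tau^*$ says that $\tr(TW)=\tau^*(1+\tr W)$. Take $F=W/(\pi^2(1+\tr W))$. Since $WBW=W$, we have $F(I+BF)^{-1}=W/(1+\pi^2(1+\tr W))$. Hence $R^*\ge\tau^*/(1+\pi^2)\ge\tau^*/11$.

For the upper bound, take the minimizer $Z$ in Lemma~\ref{lem:Z} at $\tau^*$, and set $A=(Z+\tau^*I)^{-1}Z$. From $T\preceq Z+\tau^*I$ we get $(I-A)^\top T(I-A)\preceq\tau^*I$ and $A^\top TA\preceq Z$. In the Gaussian model,
\begin{equation}\label{eq:xy}
\cov(xy)\preceq\E[y^2xx^\top]\preceq(2\sigma^2+6\|S\|)\,S.
\end{equation}
So the estimator $A(nS)^{-1}\sum_ix_iy_i$ has squared bias at most $\tau^*$ and variance at most $(2+6\|S\|/\sigma^2)\tr(ZB^{-1})$. The last trace equals $\tau^*$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

Write $G_j=g_j(H_j)$ and $\Gamma=B(I+B)^{-2}$, and define $\mu_{J+1}$ and $H_{J+1}$ by the formulas in \eqref{eq:chain}. All $H_j$ are positive definite. Let $\nu_1\ge\dots\ge\nu_d\ge0$ be the eigenvalues of $[B^{-1/2}(T-\tau I)B^{-1/2}]_+$, so that $\sum_i\nu_i=V(\tau)\le\tau$.

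\subsection{Singular Values of One Stage}

\begin{lemma}\label{lem:stage}
For $1\le j\le J$, let $C_j=H_{j+1}^{1/2}G_jH_j^{-1/2}$. Then, for every $i$,
\[
s_i(C_j)^2\le\frac{\nu_i+\mu_{j+1}}{\nu_i+\mu_j}.
\]
\end{lemma}

\begin{proof}
Denote the right side by $q$. Then $1/r\le q\le1$ and $\mu_{j+1}-q\mu_j=-(1-q)\nu_i$. Therefore
\[
H_{j+1}=qH_j+(1-q)(T-\nu_iB).
\]
By the definition of $\nu_i$, there is a subspace $\mathcal F$ of codimension $i-1$ on which $v^\top(T-\nu_iB)v\le\tau\|v\|^2$. Also $(1-q)\tau\le q(r-1)\tau\le2q\rho$. It follows that
\begin{equation}\label{eq:onF}
\|v\|_{H_{j+1}}^2\le q\,v^\top(H_j+2\rho I)\,v\qquad\text{for all }v\in\mathcal F.
\end{equation}
By \eqref{eq:filter}, every eigenvalue $h$ of $H_j$ satisfies
\[
\frac{g_j(h)^2(h+2\rho)}{h}\le\frac{h(h+2\rho)}{(h+\rho)^2}\le1.
\]
The vectors $u$ with $v=G_jH_j^{-1/2}u\in\mathcal F$ form a subspace of codimension at most $i-1$. For such $u$, \eqref{eq:onF} and the last display give $\|C_ju\|^2\le q\|u\|^2$. The Courant--Fischer theorem completes the proof.
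\end{proof}

\subsection{Variance Upper Bound}

We use Horn's inequality: for square matrices, $\prod_{i\le p}s_i(AA')\le\prod_{i\le p}s_i(A)s_i(A')$ for every $p$. It iterates to any number of factors. Weak multiplicative majorization implies weak additive majorization \citep[Section~3.3]{HJ91}, so
\begin{equation}\label{eq:horn}
\|C_j\cdots C_1C_0\|_F^2\le\sum_{i=1}^d\prod_{\ell=0}^js_i(C_\ell)^2.
\end{equation}

\begin{lemma}\label{lem:var}
For $0\le j\le J$, we have $\big\|H_{j+1}^{1/2}G_j\cdots G_1\Gamma^{1/2}\big\|_F^2\le\big(2+r^{-j}(1+D)\big)\tau$.
\end{lemma}

\begin{proof}
With $C_0=H_1^{1/2}\Gamma^{1/2}$, the matrix in question is $C_j\cdots C_1C_0$. By Lemma~\ref{lem:Z}, there is $Z\succeq0$ with $T\preceq\tau I+Z$ and $\tr(ZB^{-1})\le\tau$. Since $H_1=T+\tau B$,
\[
C_0^\top C_0\preceq\Gamma^{1/2}Z\Gamma^{1/2}+\tau B(I+B)^{-1}.
\]
The first term has trace at most $\tau$, because $\Gamma\preceq B^{-1}$. Thus $\|C_0\|^2\le2\tau$ and $\|C_0\|_F^2\le(1+D)\tau$. The bounds of Lemma~\ref{lem:stage} telescope:
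\[
\prod_{\ell=1}^js_i(C_\ell)^2\le\frac{\nu_i+\mu_{j+1}}{\nu_i+\mu_1}\le\frac{\nu_i}\tau+r^{-j}.
\]
Now \eqref{eq:horn} gives
\[
\|C_j\cdots C_0\|_F^2\le\|C_0\|^2\sum_i\frac{\nu_i}{\tau}+r^{-j}\|C_0\|_F^2\le2\tau+r^{-j}(1+D)\tau.\qedhere
\]
\end{proof}

\subsection{Bias Upper Bound}

\begin{lemma}\label{lem:bias}
Let $\bar w_j=\E w_j$. Then $\|\bar w_J\|\le1$ and $\|\bar w_J-w^*\|_T^2\le(2\Lambda+2rJ)\tau$.
\end{lemma}

\begin{proof}
We have $\bar w_j=G_j\bar w_{j-1}$ and $0\preceq G_j\preceq I$, which gives the first claim. By \eqref{eq:filter}, $h(1-g_j)^2\le2\rho(1-g_j)\le2\rho(1-g_j^2)$. Since $T\preceq H_j$,
\[
\|\bar w_j-\bar w_{j-1}\|_T^2\le\|(I-G_j)\bar w_{j-1}\|_{H_j}^2\le2\rho\big(\|\bar w_{j-1}\|^2-\|\bar w_j\|^2\big).
\]
Summing over $j$ and using Cauchy--Schwarz, we get $\|\bar w_J-\bar w_0\|_T^2\le2\rho J=rJ\tau$. Lemma~\ref{lem:Z} and Definition~\ref{def:teacher} give $\|\bar w_0-w^*\|_T^2\le\Lambda\tau$. The claim follows from the triangle inequality.
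\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\cov(w_0)\preceq\Lambda\Gamma$ and $T\preceq H_{J+1}$. So Lemma~\ref{lem:var} with $j=J$ gives $\tr(T\cov(w_J))\le3\Lambda\tau$. Adding the bias from Lemma~\ref{lem:bias} proves the first bound.

For the second, \eqref{eq:filter} implies $G_J^2\preceq H_J/(4\rho)$. Lemma~\ref{lem:var} with $j=J-1$ then gives $\tr\cov(w_J)\le\Lambda(2+r)\tau/(4\rho)\le\Lambda$. Finally, $\|\bar w_J-w^*\|^2\le4$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:sgd} and~\ref{thm:ridge}}

\subsection{The Teacher}

\begin{lemma}\label{lem:teacher}
In the setting of Theorem~\ref{thm:sgd}, $\hat w_0$ is a $\Lambda$-teacher.
\end{lemma}

\begin{proof}
Let $e_t=u_t-w^*$. Then $e_t=(I-\eta S)e_{t-1}-\eta\zeta_t$, where $\zeta_t=(x_tx_t^\top-S)e_{t-1}-\xi_tx_t$ is a martingale difference. Assumption~\ref{asp:source} gives
\[
\E\zeta_t\zeta_t^\top\preceq\E\big[(x_t^\top e_{t-1}-\xi_t)^2x_tx_t^\top\big]\preceq\big(2\sigma^2+2\psi\,\E\|e_{t-1}\|_S^2\big)S.
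\]
We claim that the last coefficient is at most $\bar\sigma^2=4\sigma^2+4\kappa$ for every $t$. If this holds for $\zeta_1,\dots,\zeta_t$, where $t\ge0$, then
\[
\E\|e_t\|_S^2\le\|w^*\|_S^2+\bar\sigma^2\eta^2\sum_{\ell\ge0}\tr\big(S^2(I-\eta S)^{2\ell}\big)\le(1+\eta\bar\sigma^2)\tr S.
\]
The next coefficient is then at most $2\sigma^2+2\kappa+2\eta\kappa\bar\sigma^2\le\bar\sigma^2$. This proves the claim by induction.

Let $\lambda$ be an eigenvalue of $S$, let $b=n\lambda/\sigma^2$ be the corresponding eigenvalue of $B$, and put $b_0=1/(\eta\sigma^2)=1+4\kappa/\sigma^2$. We have $\E\hat w_0=(I-p(S))w^*$ with
\[
0\le p(\lambda)=\frac1n\sum_{t=1}^n(1-\eta\lambda)^t\le\min\{1,b_0/b\}.
\]
Thus $\|\E\hat w_0\|\le1$. Also $(1+b)p(\lambda)^2\le1+b_0\le\Lambda$, which gives the second condition of Definition~\ref{def:teacher}. Next, $\hat w_0-\E\hat w_0=-\sum_tf_t(S)\zeta_t$ with
\[
0\le f_t(\lambda)=\frac\eta n\sum_{\ell=0}^{n-t}(1-\eta\lambda)^\ell\le\min\Big\{\eta,\frac1{n\lambda}\Big\}\le\frac2{\sigma^2(1+b)}.
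\]
Hence $\cov(\hat w_0)\preceq4n\bar\sigma^2\sigma^{-4}S(I+B)^{-2}=\Lambda B(I+B)^{-2}$.
\end{proof}

\subsection{The Students}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
Take $r=2$, so that $\rho=\tau$ and $H_j=T+a_jS$. The inputs at stage $j$ have second moment $\bar H_j=H_j/(1+a_j)$. Since $\E_P\|x\|^4\le\psi(\tr S)^2\le\kappa^2$, they satisfy $\E\|x\|^4\le\kappa^2$, and so $\|\bar H_j\|\le\kappa$. The parameter choices give
\[
\frac\kappa N=\lambda_1\le\lambda_j\le\kappa,\qquad\gamma m\lambda_j\ge1,\qquad\gamma\|\bar H_j+\lambda_jI\|\le\frac{2N}m\le1,\qquad1+D\le\min\{2^J,N\}.
\]

\emph{Mean of one stage.} Condition on everything before stage $j$, and write $v=\hat w_{j-1}$. After $t$ steps the mean of $u$ is $g_{j,t}(H_j)v$, where
\[
g_{j,t}(h)=\frac h{h+\tau}\bigg[1-\Big(1-\gamma\,\frac{h+\tau}{1+a_j}\Big)^t\bigg]\in\Big[0,\frac h{h+\tau}\Big].
\]
For $g_j=g_{j,m}$ we have $h(1-g_j(h))\le\tau+he^{-h/\tau}\le2\tau$, so \eqref{eq:filter} holds. Let $G_j=g_j(H_j)$ and $w_j=G_j\cdots G_1\hat w_0$. By Lemma~\ref{lem:teacher} and Theorem~\ref{thm:main},
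\[
\E\|w_J-w^*\|_T^2\le(5\Lambda+4J)\tau.
\]

\emph{Fluctuation of one stage.} Under the same conditioning, let $u^{(t)}$ be the iterate and $\delta_t=u^{(t)}-g_{j,t}(H_j)v$. Then
\[
\delta_t=\big(I-\gamma(\bar H_j+\lambda_jI)\big)\delta_{t-1}-\gamma(xx^\top-\bar H_j)(u^{(t-1)}-v).
\]
The second term is a martingale difference, and $\E\|u^{(t-1)}-v\|^2\le\|v\|^2+\E\|\delta_{t-1}\|^2$. Therefore
\[
\E\|\delta_t\|^2+\|v\|^2\le(1+\gamma^2\kappa^2)\big(\E\|\delta_{t-1}\|^2+\|v\|^2\big),
\]
which gives $\E\|\delta_m\|^2\le(e^{N^2/m}-1)\|v\|^2$.

\emph{Accumulation.} Let $\Delta_j=\hat w_j-w_j$, which has mean zero given the labeled sample. We have $\Delta_j=G_j\Delta_{j-1}+\delta_m$ and $\E\|\hat w_{j-1}\|^2\le\E\|\hat w_0\|^2+\E\|\Delta_{j-1}\|^2$. So $\E\|\Delta_j\|^2+\E\|\hat w_0\|^2$ grows by a factor of at most $e^{N^2/m}$ per stage. Moreover, $\E\|\hat w_0\|^2\le1+\Lambda D\le\Lambda N$, $\|T\|\le\kappa\le N\tau$ and $JN^2/m\le1$. Hence
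\[
\E\|\Delta_J\|_T^2\le N\tau\cdot\frac{2JN^2}m\cdot\Lambda N\le\tau.
\]
The risk of $\hat w_J$ is the risk of $w_J$ plus this term, which proves the first claim. The second follows from Proposition~\ref{prop:minimax}.
\end{proof}

\subsection{Ridge Regression}

\begin{proof}[Proof of Theorem~\ref{thm:ridge}]
The proof of \eqref{eq:vt} uses the model only through its Fisher information, so \eqref{eq:vt} holds for $R_X^*$ with $B=B_X$. Its right side decreases when $B_X$ is replaced by $B_X+\delta I$. The computation following \eqref{eq:vt} then gives $\tau^*(B_X+\delta I,T)\le11R_X^*$ for every $\delta>0$.

With $B=B_X$, the ridge teacher has mean $B(I+B)^{-1}w^*$ and covariance at most $B(I+B)^{-2}$. The students are \eqref{eq:chain} with $r=2$ and $g_j(h)=h/(h+\tau)$. The resulting expressions for the bias and for the variance bound are continuous in $B\succeq0$. It therefore suffices to bound them for $B=B_X+\delta I$ with small $\delta$. For this $B$, a vector with the stated mean and covariance is a $1$-teacher. Also $D<n$ for small $\delta$, because $B_X$ has rank at most $n$. Theorem~\ref{thm:main} gives part~1.

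For part~2, take $Z\succeq0$ with $T\preceq\tau I+Z$ and $\tr(ZB^{-1})\le\tau$. Then $\hat T\preceq3\tau I+2Z$, so $\tau^*(B,\hat T)\le3\tau$ by Lemma~\ref{lem:Z}. Apply both bounds of Theorem~\ref{thm:main} to $(\hat T,3\tau)$. Since $T\preceq2\hat T+\tau I$, the risk is at most $6(5+4J)\tau+5\tau$.
\end{proof}

\section{Proof of Theorem~\ref{thm:unmixed}}

Throughout this section, $\sigma=1$ and $t=\eps^{2/3}$. We take $c$ small enough. Since $1\le k\le c\,\eps^{-1/6}$, this makes $\eps$ small as well.

\subsection{Upper Bound}

Let $\beta=\eps^{-1/3}$ and $w_0=(B+\beta I)^{-1}\sum_ix_iy_i$. Use the single round to obtain $\hat w=\Pi w_0$, where $\Pi$ projects onto the eigenspaces of $T$ with eigenvalues above $t$. Since $\Pi$ commutes with $T$,
\[
\|\hat w-w^*\|_T^2\le t+\|\Pi(w_0-w^*)\|_T^2.
\]
We have $\E w_0-w^*=-\beta(B+\beta I)^{-1}w^*$ and $T\preceq\eps(I+B)\preceq\eps(B+\beta I)$. So the squared bias in the last term is at most $\eps\beta$.

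By \eqref{eq:xy}, $\cov(w_0)\preceq8\Gamma_\beta$, where $\Gamma_\beta=B(B+\beta I)^{-2}$ is dominated by both $B^{-1}$ and $I/\beta$. The rank of $\Pi$ is at most $1/t$. Hence $\|\Pi T^{1/2}\Gamma_\beta^{1/2}\|_F^2$ is at most the sum of the $\lfloor1/t\rfloor$ largest eigenvalues of $\Gamma_\beta^{1/2}T\Gamma_\beta^{1/2}$. With $Z$ from Lemma~\ref{lem:Z} at level $\eps$, this matrix is dominated by $(\eps/\beta)I+\Gamma_\beta^{1/2}Z\Gamma_\beta^{1/2}$, and the second term has trace at most $\eps$. The risk is therefore at most
\[
t+\eps\beta+8\Big(\frac\eps{t\beta}+\eps\Big)\le18\,\eps^{2/3}.
\]

\subsection{The Hard Instance}

Set
\[
K=k+1,\qquad b=2k+4,\qquad m_1=2b+1,\qquad m_0=\Big\lfloor\frac1{4t}\Big\rfloor,\qquad L=\frac{12\,tKm_1}\eps,
\]
and define the angles $\varphi_0=\sqrt{\eps/t}=\eps^{1/6}$ and $\varphi_l=(2l-1)\pi/(2K)$ for $l=1,\dots,K$. For small $c$,
\begin{equation}\label{eq:sizes}
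\varphi_0<\frac\pi{2K},\qquad Km_1\le7K^2\le\frac1{4t},\qquad m_0\ge\max\Big\{2b,\frac1{8t}\Big\},\qquad L\le\eps^{-2/3}.
\end{equation}

\begin{lemma}\label{lem:interp}
There are weights $\omega_1,\dots,\omega_K>0$ with $\sum_l\omega_l\le K$ such that every sine polynomial $f$ of degree at most $K$ satisfies
\[
\frac{f(\varphi_0)}{\sin\varphi_0}=\sum_{l=1}^K(-1)^{l-1}\omega_lf(\varphi_l).
\]
\end{lemma}

\begin{proof}
The function $f(\varphi)/\sin\varphi$ is a polynomial of degree less than $K$ in $\cos\varphi$. Lagrange interpolation at the zeros $\cos\varphi_l$ of the $K$-th Chebyshev polynomial gives the formula, with
\[
\omega_l=\frac{\cos K\varphi_0}{K(\cos\varphi_0-\cos\varphi_l)}>0.
\]
Taking $f(\varphi)=\sin K\varphi$ shows that $\sum_l\omega_l=\sin(K\varphi_0)/\sin\varphi_0\le K$.
\end{proof}

Let $E=E_0\oplus E_1\oplus\dots\oplus E_K$, where $E_0=\mathbb C^{m_0}$ and $E_l=\mathbb C^{m_1}$ for $l\ge1$. We regard $E$ as a real Euclidean space, of dimension $d_0=2m_0+2Km_1\le1/t$. Let $O$ be the orthogonal map that multiplies $E_l$ by $e^{\ii\varphi_l}$. Fix $\theta\in E$ with $\theta_0=0$ and $\|\theta_l\|^2=\omega_l/K$ for $l\ge1$, so that $\|\theta\|\le1$.

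The parameter space is $E\times E$. It is the orthogonal sum of $E^+=\{(v,v)\}$ and $E^-=\{(v,-v)\}$. Let $B=nS$ equal $6/\eps$ on $E^+$ and $L$ on $E^-$, and let
\[
T=\frac t2\begin{bmatrix}I&O^\top\\O&I\end{bmatrix},\qquad w^*=\frac{(\theta,-\theta)}{\sqrt2}.
\]
Then $T/t$ is an orthogonal projection, and $\|(v,v')\|_T^2=\frac t2\|Ov+v'\|^2$.

\begin{lemma}\label{lem:member}
The pair $(S,T)$ belongs to $\mathcal C_n(\eps)$.
\end{lemma}

\begin{proof}
We have $\tr T=td_0\le1$ and $\tr S=d_0(6/\eps+L)/n\le7\eps^{1/3}\le1$. Let $T_+$, $T_0$ and $T_1$ be the compressions of $T$ to $E^+$, to the copy of $E_0$ in $E^-$, and to the rest of $E^-$. Then $T\preceq3(T_++T_0+T_1)$, and $3\|T_0\|=3t\sin^2(\varphi_0/2)\le\eps$. So $Z=3(T_++T_1)$ satisfies $T\preceq\eps I+Z$, and
\[
\tr(ZB^{-1})\le3\Big(\frac\eps6+\frac{2Km_1t}L\Big)=\eps.
\]
Lemma~\ref{lem:Z} gives $\tau^*\le\eps$.
\end{proof}

We randomize the instance by replacing $(O,\theta)$ with $(UOU^\top,U\theta)$, where $U$ is Haar distributed on the real orthogonal group of $E$. This leaves $S$ unchanged and preserves Lemma~\ref{lem:member}. It suffices to show that every $k$-round method has loss $\Omega(t/K^2)$ with probability at least $1/2$ on this random instance.

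\subsection{Reduction to a Krylov Space}

\emph{The labeled sample.} Consider the surrogate model in which $y_i\sim\mathcal N(0,1)$ and $x_i\mid y_i\sim\mathcal N(y_iSw^*,S)$. Put $\alpha=\|w^*\|_S$, so that $\alpha^2\le L/n$. After whitening $x$, the true and surrogate models differ only in the joint law of $y$ and one coordinate of $x$. The two covariance matrices are
\[
\begin{bmatrix}1&\alpha\\\alpha&1+\alpha^2\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}1+\alpha^2&\alpha\\\alpha&1\end{bmatrix},
\]
and the Kullback--Leibler divergence is $\alpha^4/2$ per sample. By Pinsker's inequality, the laws of the two samples are within total variation $L/(2\sqrt n)\le\eps^{1/3}$, for every $U$. We work in the surrogate model from now on.

Given the label vector $y$, the statistic $\bar w=S^{-1}\sum_iy_ix_i/\|y\|^2$ has law $\mathcal N(w^*,S^{-1}/\|y\|^2)$. The residuals $x_i-y_iS\bar w$ are independent of it, and their law does not depend on $U$. Condition on $y$, on the residuals and on the internal randomness. The method is then deterministic, and its input is the pair of components of $\bar w$ in $E^-$ and $E^+$. Up to known scalars, these are
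\[
U\tilde\theta\quad\text{and}\quad Uz_1,\qquad\text{where}\quad\tilde\theta=\theta+sz_0,\quad s^2=\frac n{L\|y\|^2},
\]
and $z_0,z_1$ are independent standard Gaussian vectors in $E$, independent of $U$. By Chebyshev's inequality, $s^2\ge1/(2L)$ with probability at least $1-2/n$.

\emph{The rounds.} The target matrix has only the eigenvalues $0$ and $t$. So the answer to a query $(v,v')$ can be computed from the two vectors $UOU^\top v$ and $UO^\top U^\top v'$. We give both to the method.

\begin{lemma}\label{lem:span}
Let $(\hat v,\hat v')$ be the output. The experiment can be realized together with independent standard Gaussian vectors $z_2,\dots,z_{b-1}$, independent of $(z_0,z_1)$, so that $U^\top\hat v$ and $U^\top\hat v'$ lie in the real span of
\[
\big\{O^jz:\ |j|\le k,\ z\in\{\tilde\theta,z_1,\dots,z_{b-1}\}\big\}.
\]
\end{lemma}

\begin{proof}
Condition on $z_0,z_1$ and reveal $U$ only as it is needed. At each moment, let $\mathcal V$ be the subspace on which $U$ has been revealed. The method's next choice is a function of the revealed values. By Haar invariance, given these values, the restriction of $U$ to $\mathcal V^\perp$ is a uniformly random isometry onto $(U\mathcal V)^\perp$.

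Initially $\mathcal V=\operatorname{span}\{\tilde\theta,z_1\}$. To evaluate $U^\top$ at a vector $v$ chosen by the method, write $v=Uv_1+v_2$ with $v_1\in\mathcal V$ and $v_2\perp U\mathcal V$. Then $U^\top v=v_1+\|v_2\|e$, where $e$ is a uniform unit vector in $\mathcal V^\perp$. We generate $e$ by projecting a fresh Gaussian vector $z_i$ onto $\mathcal V^\perp$ and normalizing. Thus $U^\top v\in\mathcal V+\R z_i$.

A round consists of two such evaluations, after which $U$ is revealed at $OU^\top v$ and $O^\top U^\top v'$. It uses two fresh Gaussian vectors and raises the largest power of $O^{\pm1}$ by at most one. The output needs two more evaluations of $U^\top$. In total, $2k+2=b-2$ fresh vectors are used.
\end{proof}

The loss equals $\frac t4\|(O-I)\theta-\sqrt2\,(OU^\top\hat v+U^\top\hat v')\|^2$. By Lemma~\ref{lem:span}, it is $\frac t4\|\Delta\|^2$ for a vector of the form
\begin{equation}\label{eq:Delta}
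\Delta=(O-I)\theta-p(O)(\theta+sz_0)-\sum_{i=1}^{b-1}p_i(O)z_i,
\end{equation}
where $p$ and the $p_i$ are Laurent polynomials with real coefficients and exponents in $[-K,K]$. The coefficients may depend on all the randomness, so we bound $\|\Delta\|$ uniformly over them.

\subsection{Lower Bound}

Each $p_i(O)$ acts on $E_l$ as a complex scalar. For $l\ge1$, let $A_l$ be the squared distance from $\theta_l$ to the complex span of the $E_l$-components of $z_0,\dots,z_{b-1}$. Let $A_0$ be the squared distance from the $E_0$-component of $z_0$ to the complex span of the $E_0$-components of $z_1,\dots,z_{b-1}$. Projecting these spans out of \eqref{eq:Delta} gives
\begin{equation}\label{eq:blocks}
\|\Delta\|^2\ge s^2A_0\,|p(e^{\ii\varphi_0})|^2+\sum_{l=1}^KA_l\,\big|e^{\ii\varphi_l}-1-p(e^{\ii\varphi_l})\big|^2.
\end{equation}
Since $p$ has real coefficients, $f(\varphi)=\operatorname{Im}\big(e^{\ii\varphi}-1-p(e^{\ii\varphi})\big)$ is a sine polynomial of degree at most $K$. Lemma~\ref{lem:interp} yields
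\[
1=\frac{\operatorname{Im}p(e^{\ii\varphi_0})}{\sin\varphi_0}+\sum_{l=1}^K(-1)^{l-1}\omega_lf(\varphi_l).
\]
On the event $s^2\ge1/(2L)$, Cauchy--Schwarz and \eqref{eq:blocks} therefore give
\[
\|\Delta\|^2\ge\frac1\Xi,\qquad\text{where}\qquad\Xi=\frac{2L}{A_0\sin^2\varphi_0}+\sum_{l=1}^K\frac{\omega_l^2}{A_l}.
\]

The variable $\Xi$ depends only on $z_0,\dots,z_{b-1}$. For $l\ge1$, the ratio $A_l/\|\theta_l\|^2$ has law $\mathrm{Beta}(m_1-b,b)$, whose reciprocal has mean $(m_1-1)/(m_1-b-1)=2$. Hence $\E[1/A_l]=2K/\omega_l$. The variable $A_0$ is chi-squared with $2(m_0-b+1)$ degrees of freedom, so $\E[1/A_0]=1/(2(m_0-b))\le8t$ by \eqref{eq:sizes}. Using $\sin^2\varphi_0\ge\eps/(2t)$ and $t^3=\eps^2$, we obtain
\[
\E\,\Xi\le\frac{32Lt^2}\eps+2K\sum_l\omega_l\le384Km_1+2K^2\le2700K^2.
\]
By Markov's inequality, $\Xi\le10800K^2$ with probability at least $3/4$. Returning to the true model, the loss is at least $t/(43200K^2)$ with probability at least $3/4-2/n-\eps^{1/3}\ge1/2$. Since $t=\eps^{2/3}$ and $K\le2k$, this proves the lower bound and completes the proof of Theorem~\ref{thm:unmixed}. \qed

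\end{document}
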